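# Semi-Infinite Transportation Games and Their Smallest Finite Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transportation situations with $m$ suppliers, countably many demanders, integer demands and bounded nonnegative profits are considered. It is shown that, for $0<\varepsilon<1$ and $R\ge2$, one can select $O(m\varepsilon^{-2}\log R)$ demanders and give them new real demands so that the maximal profit is preserved within a factor $1\pm\varepsilon$. This holds simultaneously for all integer supply vectors with entries between $0$ and $R$, and hence for all coalitions of suppliers. The bound does not depend on the profits or the demands. Its order is best possible for such selections when $\varepsilon$ is small, $m\ge\varepsilon^{-2}$ and $R\ge\varepsilon^{-8}$. Optimal prices of the small market yield approximate core allocations of the original game.

*Journal of Economic Literature Classification Number:* C71, C61.

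*Keywords:* cooperative games, transportation situations, hard-choice number, sparsification, Owen set.

## 1 Introduction

The assignment games of Shapley and Shubik (1972) were extended by Llorca, Tijs and Timmer (1999) to markets with one infinite side. Their main tool is the hard-choice number, which locates a finite part of the market that contains the best partners of every supplier. Sánchez-Soriano, Llorca, Tijs and Timmer (2000) treat semi-infinite transportation games by splitting every player into unit players. They obtain optimal dual prices and, by the construction of Owen (1975), core-elements. In both papers the infinite market is understood through finite approximations.

These approximations grow with the supplies. If $m$ suppliers hold $R$ units each, then the choice sets of the split market may contain $(mR)^2$ unit demanders. This paper asks how many demanders are really needed when a relative error $\varepsilon$ is allowed and the selected demanders may be given new real demands. We require one selection to serve all integer supply vectors with entries at most $R$. For integer demands and bounded profits, we prove that
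$$O\!\left(\frac{m\log R}{\varepsilon^2}\right)$$
demanders suffice (theorem 9). We also prove that this order cannot be improved when $\varepsilon$ is small, $m\ge\varepsilon^{-2}$ and $R\ge\varepsilon^{-8}$ (theorem 11).

Replacing a large market by a small one is studied for Fisher markets by Kroer, Peysakhovich, Sodomka and Stier-Moses (2022). The closest mathematical work concerns sparsification. Batson, Spielman and Srivastava (2012) approximate a graph by a linear number of reweighted edges. Nearly linear bounds are known for coverage functions (Quanrud (2024)), which correspond to profits in $\{0,1\}$, and for sums of norms (Jambulapati, Lee, Liu and Sidford (2023)). The surplus of a demander is not a norm of the prices. It becomes a seminorm after introducing one coordinate for every supplier and every profit level. If the positive profits lie within a ratio $\varrho\ge2$, rounding leaves about $\varepsilon^{-1}\log\varrho$ levels. So even a bound linear in the dimension gives only order $m\varepsilon^{-3}\log\varrho$ by this route, and no bound for general profits.

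Our method of reweighting combines three ingredients: a volume that is convex in each weight, a symmetrization, and a partial colouring. This plan is due to Reis and Rothvoss (2026), who used it for sums of segments. We understand that it has since been extended to general symmetric sets. We quote that work from memory, rely on none of its statements, and claim no novelty for the mechanism. We prove a version in which the dimension is replaced by a ratio of volumes. The main new step is to represent a transportation market so that the logarithm of this ratio is $O(m\log(R/\varepsilon))$, however many profit levels there are.

The paper has six sections. Section 2 defines replacements of a market. Section 3 treats sums of symmetric convex sets. In section 4 we construct small replacements and relate them to the core, and section 5 contains the lower bound. We close with a remark on what is left open.

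## 2 Transportation situations and replacements

Let $P=\{1,\ldots,m\}$ be the set of suppliers and $Q$ a countable set of demanders. Demander $j$ asks for $d_j$ units, where $d_j$ is a positive integer. A unit sent from $i$ to $j$ yields a profit $t_{ij}\ge0$, and the profits are bounded. For a supply vector $s\in\mathbb R^P_+$ put
$$v(s,d)=\sup\Big\{\sum_{i,j}t_{ij}x_{ij}:\ x\ge0,\ \sum_jx_{ij}\le s_i,\ \sum_ix_{ij}\le d_j\Big\}.$$
We use the same formula for real demands. For integer data, the value does not change if the plans are required to be integral.

In the corresponding game $(N,w)$ we have $N=P\cup Q$, and $w(S)$ is the value of the market formed by the members of $S$. In particular, the worth of a set of suppliers together with all demanders is obtained by setting the other supplies equal to zero.

At prices $u\in\mathbb R^P_+$, one unit of the demand of $j$ has *surplus*
$$f_j(u)=\max_{i\in P}\,(t_{ij}-u_i)_+ .$$
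Weak duality says that
$$v(s,d)\le s\cdot u+\sum_{j}d_jf_j(u).\tag{1}$$
If only finitely many demands are positive, then equality holds for some $u$. We call such a $u$ an *optimal price vector*.

Let $R\ge2$ be an integer and $0<\varepsilon<1$. A vector $d'\in\mathbb R^Q_+$ is an *$(\varepsilon,R)$-replacement* of the market if
$$(1-\varepsilon)v(s,d)\le v(s,d')\le(1+\varepsilon)v(s,d)\tag{2}$$
for all $s\in\{0,1,\ldots,R\}^P$. Its *size* is the number of $j$ with $d'_j>0$. The profits are not altered.

**Example 1** Take one supplier and, for $l=0,1,2,\ldots$, a group of $4^l$ unit demanders with profit $2^{-l}$. Then $v(s,d)$ is of order $\sqrt s$. A replacement of size $n$ has a value function with at most $n+1$ affine pieces. An affine function stays within a constant factor of $\sqrt s$ only on a range of bounded ratio. Hence, for $\varepsilon\le1/2$, the size is at least of order $\log R$.

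Throughout, $C,C_0,C_1,\ldots$ denote positive absolute constants.

## 3 Sums of symmetric convex sets

All spaces in this section have finite dimension, and *symmetric* means symmetric about the origin. The support function of a compact convex set $K$ is $h_K(y)=\max_{p\in K}\langle p,y\rangle$. We write $W\ominus K=\{p:p+K\subset W\}$. The standard facts on volumes that we use can be found in Schneider (2014). The first lemma is classical.

**Lemma 2** *Let $W$ and $K$ be compact convex sets with $0\in K$. Then*
$$\operatorname{vol}(W+K)+\operatorname{vol}(W\ominus K)\ge2\operatorname{vol}(W).$$

**Proof.** By approximation from inside, we may assume that $W$ is a polytope with nonempty interior. For a facet $E$ with outer unit normal $\nu_E$, choose $q_E\in K$ with $\langle q_E,\nu_E\rangle=h_K(\nu_E)$.

Let $p\in W\setminus(W\ominus K)$, and take the largest $\lambda<1$ with $p+\lambda K\subset W$. Then $p+\lambda q_E\in E$ for some facet $E$, so $p$ lies in the prism $E-[0,1]q_E$. Therefore
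$$\operatorname{vol}(W)-\operatorname{vol}(W\ominus K)\le\sum_E\operatorname{area}(E)\,h_K(\nu_E).$$
The right-hand side is the linear coefficient of the polynomial $\lambda\mapsto\operatorname{vol}(W+\lambda K)$. All coefficients of this polynomial are nonnegative, so it is at most $\operatorname{vol}(W+K)-\operatorname{vol}(W)$. □

We need two published results.

**Theorem 3**

1. *(Milman and Pajor (2000)) If the convex body $K\subset\mathbb R^n$ has barycentre $b$, then $\operatorname{vol}((K-b)\cap(b-K))\ge2^{-n}\operatorname{vol}(K)$.*
2. *(Reis and Rothvoss (2023)) There is a constant $C_0$ with the following property. If a symmetric convex set $Y\subset\mathbb R^n$ has standard Gaussian measure at least $e^{-4n}$, then $C_0Y\cap[-1,1]^n$ contains a point with at least $n/2$ coordinates in $\{-1,1\}$.*

The next lemma removes a fixed fraction of the summands. The set $K_0$ is a reserve: it is not reweighted, but it counts towards the permitted error.

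**Lemma 4** *Let $K_0,K_1,\ldots,K_n$ be symmetric compact convex sets with support functions $h_0,h_1,\ldots,h_n$. Put $Z=K_1+\cdots+K_n$ and $h=h_0+h_1+\cdots+h_n$. Suppose that $D\ge1$, $n>20D$ and*
$$\operatorname{vol}(K_0+Z)\le e^D\operatorname{vol}(K_0+\tfrac12Z),$$
*where volume is taken in the linear span of $K_0+Z$. Then there is an $x\in[-1,1]^n$ with at least $n/8$ coordinates equal to $-1$ and*
$$\Big|\sum_{j=1}^nx_jh_j(y)\Big|\le C_1\sqrt{D/n}\;h(y)\quad\text{for all }y.$$

**Proof.** We work in the span of $K_0+Z$ and put $\eta=\sqrt{20D/n}<1$. For $z\in\mathbb R^n$ define
$$W(z)=\Big\{p:\ \langle p,y\rangle\le h_0(y)+\sum_jz_jh_j(y)\text{ for all }y\Big\},\qquad V(z)=\operatorname{vol}W(z).$$
The set $W(z)$ is compact, convex and symmetric, and it may be empty. For $z\ge0$ it equals $K_0+\sum_j z_jK_j$.

We have $\lambda W(z)+(1-\lambda)W(z')\subset W(\lambda z+(1-\lambda)z')$ for $0\le\lambda\le1$. So $\log V$ is concave by the Brunn–Minkowski inequality. It is also nondecreasing, and finite near $\mathbf 1=(1,\ldots,1)$. Hence there is a $\kappa\ge0$ with
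$$V(z)\le V(\mathbf 1)\,e^{\kappa\cdot(z-\mathbf 1)}\quad\text{for all }z.\tag{3}$$
Taking $z=\frac12\mathbf 1$ gives $\sum_j\kappa_j\le2D$. Let $J=\{j:\kappa_j\le\eta^2\}$. At most $2D/\eta^2$ indices lie outside $J$, and $\sum_{j\in J}\kappa_j^2\le2D\eta^2$. From now on $x_j=0$ for $j\notin J$.

We first show that one of the two required inequalities holds on a large set. Define the closed convex set
$$\mathcal C=\Big\{x\in\mathbb R^J:\ \sum_jx_jh_j(y)\ge-\eta h(y)\text{ for all }y\Big\}.$$
It contains $[-\eta,\eta]^J$. For $\sigma\in[\eta,1]^J$, let $x$ be uniformly distributed on the box $B_\sigma=\prod_{j\in J}[-\sigma_j,\sigma_j]$, and put $X=V(\mathbf 1+x/\eta)$.

For $\lambda\ge0$ we have $W(z+\lambda e_j)\supset W(z)+\lambda K_j$ and $W(z-\lambda e_j)\supset W(z)\ominus\lambda K_j$. Lemma 2 therefore gives
$$V(z+\lambda e_j)+V(z-\lambda e_j)\ge2V(z).$$
Averaging over one coordinate at a time, we find $\mathbb EX\ge V(\mathbf 1)$. On the other hand,
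$$\mathbb E\,e^{a\cdot x}\le e^{\|a\|_2^2/2}\quad\text{for all }a\in\mathbb R^J.\tag{4}$$
Together with (3), this yields $\mathbb EX^2\le V(\mathbf 1)^2e^{4D}$. By the Cauchy–Schwarz inequality, $X>0$ with probability at least $e^{-4D}$. A nonempty symmetric convex set contains the origin, so $X>0$ implies $x\in\mathcal C$. Thus
$$\operatorname{vol}(\mathcal C\cap B_\sigma)\ge e^{-4D}\operatorname{vol}(B_\sigma).\tag{5}$$

Next we choose $\sigma$. Let $b(\sigma)$ be the barycentre of $\mathcal C\cap B_\sigma$, which depends continuously on $\sigma$. Jensen's inequality, (4) with $a=b(\sigma)$, and (5) give
$$e^{\|b(\sigma)\|_2^2}\le e^{4D+\|b(\sigma)\|_2^2/2},\qquad\text{so}\qquad\|b(\sigma)\|_2^2\le8D.$$
Consider the map that sends each $\sigma_j$ to the point of $[\eta,1]$ nearest to $\sigma_j+\eta-b_j(\sigma)$. By Brouwer's theorem it has a fixed point $\sigma$. Write $b=b(\sigma)$. Since $b_j<\sigma_j$, no $\sigma_j$ equals $\eta$. It follows that $b_j\le\eta$ for all $j$, with equality whenever $\sigma_j<1$. Hence the set $J'=\{j\in J:\sigma_j=1\}$ satisfies
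$$|J'|\ge n-\frac{2D}{\eta^2}-\frac{8D}{\eta^2}=\frac n2 .$$

Finally we symmetrize. Put $K=\mathcal C\cap B_\sigma$ and $Y=(K-b)\cap(b-K)$. Then $Y\subset B_\sigma$. If $x\in Y$, then both $b+x$ and $b-x$ belong to $\mathcal C$. Since $b_j\le\eta$ and $h_j\ge0$, this gives
$$\Big|\sum_jx_jh_j(y)\Big|\le2\eta\,h(y)\quad\text{for all }y.$$
Let $Y'=Y\cap\mathbb R^{J'}$. Among parallel sections of a symmetric convex body, the central one has the largest volume. So (5) and theorem 3.1 imply
$$\operatorname{vol}(Y')\ge2^{-n}e^{-4D}\ge e^{-n}\ge e^{-2|J'|}.$$
As $Y'\subset[-1,1]^{J'}$, its Gaussian measure is at least $e^{-4|J'|}$. Theorem 3.2 provides an $x\in C_0Y'\cap[-1,1]^{J'}$ with at least $n/4$ coordinates in $\{-1,1\}$. One of $x$ and $-x$ has the required properties. □

## 4 Small replacements of semi-infinite transportation problems

Fix $R\ge2$ and $0<\delta<1/2$, and put $L=\lceil\log_2(R/\delta)\rceil$. We prepare the market in two ways.

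- Every positive profit is rounded down to an integer power of $1+\delta$. For any supplies and demands, this changes the value by a factor of at most $1+\delta$. Each supplier now has a most profitable partner in every nonempty set of demanders.
- Every demander $j$ is split into $d_j$ unit demanders, as in Sánchez-Soriano et al. (2000). If necessary, infinitely many unit demanders with zero profits are added.

Until the end of the proof of theorem 9, the symbols $t_{ij}$ and $f_j$ refer to this prepared market.

The suppliers now choose in rounds $l=0,1,\ldots,L$. In round $l$, each supplier in turn takes its $2^l$ most profitable demanders among those that nobody has taken yet. Let $Q_l$ be the set of the $m2^l$ demanders taken in round $l$. Let $\tau_{il}$ be the smallest profit of $i$ among its own choices in that round. Then $\tau_{i0}\ge\tau_{i1}\ge\cdots\ge\tau_{iL}$, and
$$t_{ij}\le\tau_{il}\quad\text{if }j\notin Q_0\cup\cdots\cup Q_l.\tag{6}$$
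Define
$$F(u)=\sum_{l=0}^L\sum_{j\in Q_l}f_j(u),\qquad p_i(u_i)=\sum_{l=0}^L2^l(\tau_{il}-u_i)_+ .$$
No demander is taken twice, so
$$F(u)\ge\sum_{i\in P}p_i(u_i).\tag{7}$$
The demanders that are never taken can be neglected, as the following lemma shows.

**Lemma 5** *Let $0\le s_i\le R$ for all $i$, let $u\ge0$, and put $\hat u_i=\max\{u_i,\tau_{iL}\}$. Then*
$$s\cdot\hat u+\sum_{j}f_j(\hat u)\le(1+\delta)\big(s\cdot u+F(u)\big),$$
*where the sum runs over all demanders of the prepared market.*

**Proof.** By (6), a demander that is never taken has no surplus at $\hat u$. So the sum equals $F(\hat u)\le F(u)$. Since $R\le\delta2^L$, inequality (7) gives $s\cdot(\hat u-u)\le\delta F(u)$. □

We are going to interpolate the function $(t-u)_+$ between a few values of $t$. The interpolation error is described by the kernel
$$g(\theta,\omega)=\min\{\theta,\omega\}-\theta\omega,\qquad\theta,\omega\in[0,1].$$
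Its dyadic pieces have rank $2^k$ and size $2^{-k}$, which just fails to be enough for our purpose. We split them further by means of almost orthogonal vectors. This device comes from the theory of widths, see Kashin (1977).

**Lemma 6** *There is an absolute constant $\Gamma\ge1$ with the following property. For every finite $\Theta\subset[0,1]$ one can write $g=\sum_rg_r$ on $\Theta\times[0,1]$, with finitely many terms, so that $|g_r|\le\gamma_r$, the functions $g_r(\theta,\cdot)$ with $\theta\in\Theta$ span a space $H_r$ of dimension $n_r$, and*
$$\sum_r\sqrt{n_r\gamma_r}\le\Gamma.$$

**Proof.** Let $\Lambda_k(\theta)$ be the distance from $2^k\theta$ to the nearest integer. Let $\iota_k(\theta)$ be the index of a dyadic interval of length $2^{-k}$ that contains $\theta$. Apply Parseval's identity for the Haar system to the indicator functions of $[0,\theta]$ and $[0,\omega]$. This gives
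$$g(\theta,\omega)=\sum_{k\ge0}2^{-k}\Lambda_k(\theta)\Lambda_k(\omega)\,\mathbf 1[\iota_k(\theta)=\iota_k(\omega)].$$

In dimension $q_k=\lceil4(k+1)2^{k/2}\rceil$ there are $2^k$ unit vectors $\xi_1,\ldots,\xi_{2^k}$ whose mutual inner products are at most $2^{-k/4}$ in absolute value. Indeed, for normalized random sign vectors a given pair fails with probability at most $2e^{-2(k+1)}$, by Hoeffding's inequality, and there are fewer than $4^k/2$ pairs.

In the $k$th term, write the indicator as $\langle\xi_{\iota_k(\theta)},\xi_{\iota_k(\omega)}\rangle$ plus a remainder. This produces one piece with $n_r\le q_k$ and $\gamma_r=2^{-k}$, and one piece with $n_r\le2^k$ and $\gamma_r=2^{-5k/4}$. The series
$$\sum_{k\ge0}\Big(\sqrt{q_k2^{-k}}+2^{-k/8}\Big)$$
converges. Choose $k_0$ with $2^{k_0}\ge|\Theta|$, and collect all terms with $k>k_0$ in one last piece. It has $n_r\le|\Theta|$ and $\gamma_r=2^{-k_0}$, so it contributes at most $1$. Pieces that vanish are omitted. □

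We now represent the market by convex sets. Put
$$Q^*=Q_1\cup\cdots\cup Q_L,\qquad c_j=2^{1-l}\ \text{ for }j\in Q_l\subset Q^*,\qquad M=m(2L+2)+1.$$
Notice that $\sum_{j\in Q^*}c_j=2mL\le M$.

For a supplier with $\tau_{i0}>0$, consider the function $G_i=\tau_{i0}+p_i$ on $[0,\tau_{i0}]$. It decreases strictly from at most $2^{L+1}\tau_{i0}$ to $\tau_{i0}$, and
$$G_i(u_i)\le u_i+2p_i(u_i).\tag{8}$$
Cut $[0,\tau_{i0}]$ at the points $\tau_{i1},\ldots,\tau_{iL}$, and at the points where $G_i$ equals $2^k\tau_{i0}$ for some $1\le k\le L$. We obtain at most $2L+1$ intervals, called the *bands* of $i$. For a band $I=[\alpha,\beta]$ put $G_I=G_i(\beta)$. Then $G_I\le G_i\le2G_I$ on $I$.

Let $j\in Q_l$ with $l\ge1$ and $t_{ij}>0$. Let $I=[\alpha,\beta]$ be the band of $i$ with $\alpha<t_{ij}\le\beta$. By (6) we have $\beta\le\tau_{i,l-1}$, so $G_i$ decreases on $I$ at a rate of at least $2^{l-1}$. Consequently
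$$\frac{\beta-\alpha}{G_I}\le c_j.\tag{9}$$
Write $t_{ij}=\alpha+\theta_{ij}(\beta-\alpha)$. For all $u_i\ge0$,
$$(t_{ij}-u_i)_+=\theta_{ij}(\beta-u_i)_++(1-\theta_{ij})(\alpha-u_i)_+-(\beta-\alpha)\,g\Big(\theta_{ij},\frac{u_i-\alpha}{\beta-\alpha}\Big),\tag{10}$$
where the last term is read as zero if $u_i\notin I$.

Apply lemma 6 to the finite set of all $\theta_{ij}$. Let $B_r$ be the unit ball of $H_r$ for the supremum norm, put $\rho_r=\sqrt{n_r\gamma_r}$, and let $H=\prod_rH_r$. We work in the space $\mathbb R^M\times H^M$. In $\mathbb R^M$ we reserve a unit vector $e_{i\beta}$ for each supplier $i$ and each endpoint $\beta$ of its bands, and one further unit vector $e_0$. Every band of every supplier receives its own copy of $H$.

For a pair $(i,j)$ as above, define the vector $a_{ij}$ as follows.

- Its component in $\mathbb R^M$ is $\theta_{ij}e_{i\beta}+(1-\theta_{ij})e_{i\alpha}$.
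- Its component in the copy of $H$ that belongs to $I$ is $-\frac{\beta-\alpha}{G_I}\,\big(g_r(\theta_{ij},\cdot)\big)_r$.
- Its other components are zero.

The sets we need are
$$K_j=\operatorname{conv}\big(\{\pm c_je_0\}\cup\{\pm a_{ij}:t_{ij}>0\}\big)\quad(j\in Q^*),\qquad K_0=\{0\}\times\Big(\prod_r\rho_rB_r\Big)^M.$$
Let $h_j$ and $h_0$ be their support functions.

**Lemma 7** *For every $u\in\mathbb R^P_+$ there is a linear functional $y(u)$ such that $h_j(y(u))=f_j(u)$ for all $j\in Q^*$, and*
$$h_0(y(u))\le\Gamma\Big(\sum_{i:\,u_i<\tau_{i0}}u_i+2F(u)\Big).$$

**Proof.** Let $y(u)$ take the value $(\beta-u_i)_+$ on $e_{i\beta}$. For every $i$ with $u_i<\tau_{i0}$, choose one band $I=[\alpha,\beta]$ that contains $u_i$, and put $\omega=(u_i-\alpha)/(\beta-\alpha)$. On the corresponding copy of $H$, let $y(u)$ be the functional $(\varphi_r)_r\mapsto G_I\sum_r\varphi_r(\omega)$. On the remaining coordinates $y(u)$ is zero.

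The kernel $g$ vanishes for $\omega\in\{0,1\}$. Hence (10) gives $\langle a_{ij},y(u)\rangle=(t_{ij}-u_i)_+$, which proves the first claim.

Each chosen band contributes at most $G_I\sum_r\rho_r\le\Gamma G_i(u_i)$ to $h_0(y(u))$. The second claim now follows from (8) and (7). □

The dimension of our space may be arbitrarily large. The ratio of volumes in lemma 4 is nevertheless controlled by $M$ alone.

**Lemma 8** *Let $d'_j\ge0$ satisfy $\sum_{j\in Q^*}d'_jc_j\le2M$, and put $Z=\sum_{j\in Q^*}d'_jK_j$. Then, in the span of $K_0+Z$,*
$$\operatorname{vol}(K_0+Z)\le e^D\operatorname{vol}(K_0+\tfrac12Z),\qquad\text{where }D=(5\ln2+3\Gamma)M.$$

**Proof.** Let $Z_1$ and $Z_2$ be the projections of $Z$ on $\mathbb R^M$ and on $H^M$. The span of $K_0+Z$ is $\operatorname{span}(Z_1)\times H^M$. We measure $Z_1$ in its span and $K_0$ in $H^M$.

Every fibre of $K_0+\frac12Z$ over a point of $\frac12Z_1$ contains a translate of $K_0$. Therefore
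$$\operatorname{vol}(K_0+\tfrac12Z)\ge2^{-M}\operatorname{vol}(Z_1)\operatorname{vol}(K_0).$$
Also $\operatorname{vol}(K_0+Z)\le\operatorname{vol}(Z_1)\operatorname{vol}(K_0+Z_2)$.

A generator of $K_j$ has a nonzero component in at most one copy of $H$. By (9), that component lies in $c_j\prod_r\gamma_rB_r$. So every point of $Z_2$ lies in a set
$$\prod_{k=1}^M\Big(\mu_k\prod_r\gamma_rB_r\Big)\qquad\text{with }\mu\ge0,\quad\sum_k\mu_k\le2M.$$
After rounding up, we may take the $\mu_k$ to be integers with sum at most $3M$. There are $\binom{4M}{M}\le2^{4M}$ such vectors $\mu$. Adding the corresponding set to $K_0$ multiplies the volume of $K_0$ by
$$\prod_k\prod_r\Big(1+\frac{\mu_k\gamma_r}{\rho_r}\Big)^{n_r}\le\exp\Big(\sum_k\mu_k\sum_r\sqrt{n_r\gamma_r}\Big)\le e^{3M\Gamma}.$$
Thus $\operatorname{vol}(K_0+Z_2)\le2^{4M}e^{3M\Gamma}\operatorname{vol}(K_0)$, and the lemma follows. □

We can now prove the main result.

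**Theorem 9** *Consider a market with $m$ suppliers, countably many demanders, integer demands and bounded nonnegative profits. For all $0<\varepsilon<1$ and $R\ge2$, it has an $(\varepsilon,R)$-replacement $d'$ of size at most*
$$C\,\frac{m\log R}{\varepsilon^2}.$$
*Moreover, (2) holds for all real supply vectors with $s_i\in\{0\}\cup[1,R]$ for every $i$.*

**Proof.** Take $\delta=\varepsilon/C_3$, with $C_3$ sufficiently large. In the prepared market, start with $d'_j=1$ for $j\in Q_0\cup Q^*$ and $d'_j=0$ otherwise. If $R<1/\delta$, then at most $4m/\delta^2$ demands are positive, and we leave them as they are.

Suppose that $R\ge1/\delta$. Then $L\le3\log_2R$, so the number $D$ of lemma 8 is $O(m\log R)$. Put
$$\Phi=h_0+\sum_{j\in Q^*}d'_jh_j,$$
and let $n$ be the current number of positive demands in $Q^*$. As long as $n>C_2D/\delta^2$, apply lemma 4 to $K_0$ and the sets $d'_jK_j$ with $d'_j>0$, and replace $d'_j$ by $(1+x_j)d'_j$.

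Each step leaves at most $7n/8$ positive demands in $Q^*$. It changes $\Phi$, at every functional, by a relative amount of at most $C_1\sqrt{D/n}$. These amounts are dominated by a geometric series. For large $C_2$ their sum is at most $\delta/2$, so $\Phi$ stays within a factor $1\pm\delta$ of its initial value throughout.

At the coordinate functional of $e_0$, the value of $\Phi$ is $\sum_{j\in Q^*}d'_jc_j$. Hence this sum never exceeds $2M$, and lemma 8 justifies every application of lemma 4. At the end, at most $m+C_2D/\delta^2$ demands are positive.

In both cases put $F'=\sum_jd'_jf_j$, and let $s$ be as in the theorem. Raising the price of a supplier with zero supply never increases a dual objective. We may therefore restrict attention to prices with $u_i\ge\tau_{i0}$ whenever $s_i=0$. For these prices $\sum_{i:\,u_i<\tau_{i0}}u_i\le s\cdot u$, and lemma 7 gives
$$|F'(u)-F(u)|\le\delta\big(h_0(y(u))+F(u)\big)\le(2\Gamma+1)\,\delta\,\big(s\cdot u+F(u)\big).\tag{11}$$
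So the minima of $s\cdot u+F'(u)$ and $s\cdot u+F(u)$ agree within a factor $1\pm(2\Gamma+1)\delta$.

The first minimum is the value for the demands $d'$. The second is the value of the submarket with demanders $Q_0\cup Q^*$. By lemma 5 and (1), it is within a factor $1+\delta$ of the value of the whole prepared market.

It remains to undo the preparation. Discard the added demanders, merge the copies of each original demander by adding their new demands, and restore the profits. The size does not increase, and all values change by a factor of at most $1+\delta$. For large $C_3$ we obtain (2). □

The replacement also carries the prices of the market, and with them an approximate version of the Owen set.

**Theorem 10** *In theorem 9, the replacement $d'$ can be chosen together with numbers $\delta>0$ and $\tau_i\ge0$, $i\in P$, that have the following property. Let $s\in\{1,\ldots,R\}^P$, let $u$ be any optimal price vector for $(s,d')$, and put $\bar u_i=(1+\delta)\max\{u_i,\tau_i\}$. Pay $s_i\bar u_i$ to supplier $i$ and $d_jf_j(\bar u)$ to demander $j$. Then, in the original game with supplies $s$, every coalition $S\subset N$ receives at least $w(S)$, and the total payment is at most $(1+\varepsilon)w(N)$.*

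**Proof.** The first claim is weak duality in the market of $S$.

For the second, take $\delta$ as above and $\tau_i=\tau_{iL}$. Write $f_j$ for the original surplus and $\tilde f_j$ for the surplus with rounded profits. Since $\tilde f_j\le f_j$, we have
$$s\cdot u+F'(u)\le v(s,d')\le(1+O(\delta))\,w(N).$$
By (11), a bound of the same form holds for $s\cdot u+F(u)$. By lemma 5, it also holds for $s\cdot\hat u+\sum_jd_j\tilde f_j(\hat u)$. Finally, $\bar u=(1+\delta)\hat u$ and $f_j(\bar u)\le(1+\delta)\tilde f_j(\hat u)$. So the total payment is at most $(1+O(\delta))w(N)$, and it suffices to increase $C_3$. □

## 5 Markets without smaller replacements

The next theorem shows that the three factors $m$, $\log R$ and $\varepsilon^{-2}$ are needed at the same time. In the markets that we use, every demander trades profitably with only two suppliers.

**Theorem 11** *There are absolute constants $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $m\ge\varepsilon^{-2}$ and $R\ge\varepsilon^{-8}$, then there is a market with $m$ suppliers and integer demands in which every $(\varepsilon,R)$-replacement has size at least $c\,m\varepsilon^{-2}\log R$.*

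**Proof.** Put $k=\lfloor10^{-8}\varepsilon^{-2}\rfloor$, and take $\varepsilon_0$ so small that $\varepsilon k\ge1$. Let $L$ be the largest integer with $32k^24^L\le R$. Since $32k^2\le\sqrt R$, we have $L+1\ge\frac14\log_2R$.

Form $\lfloor m/2k\rfloor\ge m/4k$ disjoint groups of suppliers. Each group consists of two sets $A$ and $B$ of $k$ suppliers. For every group, every level $l=0,\ldots,L$ and every pair $(a,b)\in A\times B$, introduce a demander with demand $4^l$. It has profit $2^{-l}$ with $a$ and with $b$, and profit zero with all other suppliers.

Let $d'$ be an $(\varepsilon,R)$-replacement. We show that it keeps at least half of the $k^2$ demanders of every level in every group. This proves the theorem.

Fix a group and a set $S\subset A\cup B$. Let $q_l(S)$ be the total demand of the demanders of level $l$ that have a positive profit with some member of $S$. For $0\le l\le L+1$ put
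$$F_l=\sum_{l'<l}(2^{-l'}-2^{-l})\,q_{l'}(S)\le k^22^l.$$
Define $q'_l(S)$ and $F'_l$ in the same way from $d'$. Apply (1) with price $2^{-l}$ on $S$ and price $1$ elsewhere. For every $s$ supported on $S$ this gives
$$v(s,d)\le F_l+2^{-l}\|s\|_1,\qquad v(s,d')\le F'_l+2^{-l}\|s\|_1.\tag{12}$$
We claim that
$$|F'_l-F_l|\le13\,\varepsilon k^22^l.\tag{13}$$

In the original market, serve each demander counted in $F_l$ completely from one of its partners in $S$. This plan uses an integer supply vector $s$ with $\|s\|_1\le k^24^l\le R$. Its profit is $F_l+2^{-l}\|s\|_1\le2k^22^l$. By (2) and (12), $F'_l\ge F_l-2\varepsilon k^22^l$.

Now form the corresponding plan for $d'$. If it ships $\mu$ units, its profit is $F'_l+2^{-l}\mu$. Every unit earns at least $2^{1-l}$, so $F'_l\ge2^{-l}\mu$. Put $U=8k^24^l\le R$. Multiply the plan by $\lambda=\min\{1,U/\mu\}$, where $\lambda=1$ if $\mu=0$, and round the supplies that it uses up to integers. These supplies are at most $R$. From (2) and (12) we obtain
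$$\lambda F'_l+2^{-l}\lambda\mu\le(1+\varepsilon)\big(F_l+2^{-l}(\lambda\mu+2k)\big).$$
Since $\lambda\mu\le U$ and $\varepsilon k\ge1$, it follows that $\lambda F'_l\le F_l+13\varepsilon k^22^l$. If $\lambda<1$, the left-hand side is at least $2^{-l}U=8k^22^l$, which is impossible. Hence $\lambda=1$, and (13) is proved.

For $l\le L$ we have $2^{l+1}(F_{l+1}-F_l)=\sum_{l'\le l}q_{l'}(S)$, and likewise for $d'$. Taking differences in $l$ and using (13), we find
$$|q'_l(S)-q_l(S)|\le100\,\varepsilon k^24^l.\tag{14}$$

Fix $l$. Let $E_{ab}+1$ be the ratio of the new demand to the old demand for the demander $(a,b)$ of level $l$. For $A'\subset A$ and $B'\subset B$, the total demand of the pairs in $A'\times B'$ equals $q_l(A')+q_l(B')-q_l(A'\cup B')$. So (14) bounds the sum of $E_{ab}$ over $A'\times B'$ by $300\varepsilon k^2$ in absolute value. Consequently
$$\sum_{a,b}E_{ab}\,\xi_a\zeta_b\le1200\,\varepsilon k^2\quad\text{for all signs }\xi_a,\zeta_b\in\{-1,1\}.$$
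Choose $\zeta$ at random and then $\xi$ optimally. Khintchine's inequality yields
$$\frac1{\sqrt3}\sum_{a\in A}\Big(\sum_{b\in B}E_{ab}^2\Big)^{1/2}\le1200\,\varepsilon k^2.$$

Let $z_a$ be the number of discarded demanders in row $a$. Each of them has $E_{ab}=-1$. If $\sum_az_a\ge k^2/2$, then the sum over $a$ on the left is at least
$$\sum_a\sqrt{z_a}\ \ge\ \sum_a\frac{z_a}{\sqrt k}\ \ge\ \frac{k^{3/2}}2.$$
This forces $\varepsilon^2k\ge1/(12\cdot1200^2)>10^{-8}$, contrary to the choice of $k$. □

## 6 Final remark

Theorems 9 and 11 determine the smallest possible size of a replacement in the worst case, up to a constant factor, in the range stated in theorem 11. Two questions remain. First, the proof of theorem 9 uses a fixed point argument and high-dimensional volumes, so it gives no efficient algorithm. Second, the lower bound uses supply vectors of many different magnitudes. If one supply vector is fixed and only the worths of its coalitions of suppliers have to be preserved, we do not know whether the factor $\log R$ can be removed.

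## References

Batson, J., D.A. Spielman, and N. Srivastava. (2012). "Twice-Ramanujan Sparsifiers," SIAM Journal on Computing, 41:1704–1721.

Jambulapati, A., J.R. Lee, Y.P. Liu, and A. Sidford. (2023). "Sparsifying Sums of Norms," Proceedings of the 64th IEEE Symposium on Foundations of Computer Science.

Kashin, B.S. (1977). "Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions," Mathematics of the USSR-Izvestiya, 11:317–333.

Kroer, C., A. Peysakhovich, E. Sodomka, and N.E. Stier-Moses. (2022). "Computing Large Market Equilibria Using Abstractions," Operations Research, 70:329–351.

Llorca, N., S. Tijs, and J. Timmer. (1999). "Semi-Infinite Assignment Problems and Related Games," CentER Discussion Paper no. 9974, Tilburg University.

Milman, V.D., and A. Pajor. (2000). "Entropy and Asymptotic Geometry of Non-Symmetric Convex Bodies," Advances in Mathematics, 152:314–335.

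Owen, G. (1975). "On the Core of Linear Production Games," Mathematical Programming, 9:358–370.

Quanrud, K. (2024). "Quotient Sparsification for Submodular Functions," Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.

Reis, V., and T. Rothvoss. (2023). "Vector Balancing in Lebesgue Spaces," Random Structures and Algorithms, 62:667–688.

Reis, V., and T. Rothvoss. (2026). "Linear-Size $\ell_1$ Sparsifiers," preprint.

Sánchez-Soriano, J., N. Llorca, S. Tijs, and J. Timmer. (2000). "Semi-Infinite Assignment and Transportation Games," CentER Discussion Paper no. 2000-43, Tilburg University.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge: Cambridge University Press.

Shapley, L.S., and M. Shubik. (1972). "The Assignment Game I: The Core," International Journal of Game Theory, 1:111–130.
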